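\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb, fullpage}
\usepackage[authoryear, round]{natbib}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}

\title{Large Deviations for Occupation Measures and Boundary Functionals of Reflecting Diffusions in an Orthant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a full large deviations principle for the occupation measure and the boundary measures of an obliquely reflecting diffusion in an orthant, or in any product of half-lines and bounded intervals. The coefficients must extend continuously when each half-line is closed by a point at infinity. On this closure, the diffusion must be nondegenerate and well posed, with completely-$\mathcal{S}$ reflection. Every semimartingale reflecting Brownian motion in the orthant with nonsingular covariance qualifies, whether or not it is stable. It follows that additive functionals with a boundary term satisfy a large deviations principle on the whole real line, provided that their integrands extend continuously in the same way. The rate function is obtained from principal eigenvalues of oblique boundary problems by a minimization over polygonal paths. It is convex when at most one coordinate is unbounded. For a positive recurrent reflecting Brownian motion in the quadrant it can be non-convex, and the principle can fail for an integrand that is only bounded and smooth.
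\end{abstract}

\section{Introduction}

A queueing network in heavy traffic is commonly modeled by a reflecting diffusion $X$ whose $i$th coordinate, the content of the $i$th buffer, ranges over a bounded interval or a half-line. Each face $F_j$ of the domain $S$ has a pushing process $Y_j$, which measures idleness or loss. Cumulative performance measures then take the form
\begin{equation}\label{A}
A(t)=\int_0^t f(X(s))\,ds+\sum_j\int_0^t r_j(X(s))\,dY_j(s).
\end{equation}
One would like to find a function $I$, with compact level sets, for which
\[
-\inf_{\Gamma^o}I\le\liminf_{t\to\infty}\frac1t\log P(A(t)/t\in\Gamma)\le\limsup_{t\to\infty}\frac1t\log P(A(t)/t\in\Gamma)\le-\inf_{\overline\Gamma}I
\]
for all Borel sets $\Gamma$. We call such a statement, in $\R$ or in any other metric space, a large deviations principle (LDP).

\citet{GW} approach this question through the limit $\psi(\theta)$ of $t^{-1}\log E e^{\theta A(t)}$. For compact $S$ and nonnegative integrands, they identify $\psi(\theta)$ as the eigenvalue of an oblique boundary problem, assuming that a positive $C^2$ eigenfunction exists. Under the conditions of the G\"artner-Ellis theorem, $I$ is then the Legendre transform $\psi^*$. Related work includes \citet{Pinsky}, \citet{FKZ}, \citet{dBT}, and \citet{PZ}.

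The standard model of an open network, semimartingale reflecting Brownian motion (SRBM) in the orthant, lies outside this theory. Its domain has corners and is unbounded. Moreover, its drift is bounded, so that it can remain far from the origin at a finite cost per unit time, and the confinement conditions of \citet{DV} fail. For a bounded $f$ and a geometrically ergodic process, \citet{KM} obtain large deviations in a neighborhood of the mean. Ergodicity alone does not give the full LDP; see \citet{BrD}. The closest result to ours is due to \citet{BD}. They prove the full LDP for the occupation measure of reflecting Brownian motion and related processes on the half-line, allowing the measure to charge the point at infinity. We know of no corresponding result in higher dimensions.

Here we solve the problem in every dimension, with the boundary terms included. The new difficulty is that any subset $J$ of the buffers can be very large while the others stay bounded, and the order in which such states can occur is restricted by the geometry of the orthant. We close each half-line by a point at infinity. On the resulting box, we assume that the diffusion is nondegenerate and well posed, with continuous coefficients and completely-$\mathcal S$ reflection (A1 and A2 below). These assumptions hold for every SRBM in the orthant with nonsingular covariance. We do not require stability, continuity of the Skorokhod map, or the existence of an eigenfunction.

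\vspace{0.4cm}\noindent
\textit{Occupation and Boundary Measures}: The occupation measure, the boundary measures, and $X(t)/t$ satisfy a joint LDP (Theorem \ref{main}). The rate function is the least cost of a polygonal path from the origin, where each leg is charged a Donsker-Varadhan cost for the behavior of the coordinates that stay bounded.

\vspace{0.4cm}\noindent
\textit{Additive Functionals}: If $f$ and the $r_j$ are continuous on the closed box and its faces, then $A(t)/t$ satisfies an LDP and $\psi(\theta)$ exists for every $\theta$ (Theorem \ref{scalar}). Both $I$ and $\psi$ are determined by principal eigenvalues, with one family of boundary problems for each set $J$ of unbounded coordinates.

\vspace{0.4cm}\noindent
\textit{Convexity}: For these functionals, $I=\psi^*$ whenever at most one buffer is infinite. With two infinite buffers, $I$ can be non-convex, so that $\psi^*$ gives the wrong exponent. This happens for the total idleness of a positive recurrent SRBM (Example \ref{ex1}). For the same process, a bounded smooth $f$ with no limit at infinity can destroy the LDP (Example \ref{ex2}).

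\vspace{0.4cm}
Polygonal paths, and local processes attached to the faces of the orthant, come from the sample path theory for lattice queueing networks of \citet{DE} and \citet{IR01, IR05}. The latter papers also express local costs through convergence parameters, the counterparts of our eigenvalues. That theory describes the fluid-scaled path, which does not determine the occupation measure. \citet{MV} treat a different loss of compactness, caused by translation invariance, by a different compactification.

Section 2 describes the model and collects the estimates that we need, and Section 3 constructs the rate function. The lower and upper bounds are proved in Sections 4 and 5. Section 6 derives the eigenvalue formulas for $A$, and Section 7 contains the two examples.

\section{Reflecting Diffusions on a Compactified Domain}

Fix $b_1,\ldots,b_d\in(0,\infty]$, and set
\[
\Sh=\prod_{i=1}^d[0,b_i],\qquad S=\Sh\cap\R^d,\qquad U=\{i:\,b_i=\infty\}.
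\]
We view $\Sh$ as a subset of the compact space $\mathbb E=[-\infty,\infty]^d$, with metric $\dist(x,y)=\max_i|\arctan x_i-\arctan y_i|$. The faces $F_j$ are the sets $\{x\in\Sh:\,x_i=0\}$, $1\le i\le d$, and $\{x\in\Sh:\,x_i=b_i\}$, $i\notin U$. Let $s_j(x)$ be the corresponding function $x_i$ or $b_i-x_i$, so that $\nabla s_j$ is the inward normal. For $J\subseteq U$, define the stratum
\[
S_J=\{x\in\Sh:\,x_i=\infty\text{ if and only if }i\in J\},
\]
and let $S_J^o$ be $S_J$ with the faces removed. Thus $S_\emptyset=S$. We write $\R^J$ for the vectors in $\R^d$ that vanish outside $J$, $\R^J_+$ for the nonnegative ones, and $x_J$ for the result of setting the coordinates of $x$ outside $J$ to zero.

\vspace{0.4cm}\noindent
A1: The functions $\mu:\Sh\to\R^d$, $\sigma:\Sh\to\R^{d\times d}$ and $\gamma_j:F_j\to\R^d$ are continuous, and $\sigma$ is everywhere invertible. For each $x\in\bigcup_jF_j$, some positive linear combination $n$ of the normals $\{\nabla s_j:\,x\in F_j\}$ satisfies $n\cdot\gamma_j(x)>0$ for every $j$ with $x\in F_j$.

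\vspace{0.4cm}
The last requirement is the completely-$\mathcal S$ condition. With the convention that $\infty+z=\infty$ for real $z$, consider the equation
\begin{equation}\label{SDE}
\begin{gathered}
X(t)=X(0)+D(t)\in\Sh,\\
D(t)=\int_0^t\mu(X)\,ds+\int_0^t\sigma(X)\,dB+\sum_j\int_0^t\gamma_j(X)\,dY_j.
\end{gathered}
\end{equation}
Here $B$ is a standard Brownian motion, and $Y_j$ is adapted, continuous and nondecreasing, starts at $0$, and increases only when $X\in F_j$. A solution started in $S_J$ stays in $S_J$. It describes the network in which the buffers in $J$ never empty.

\vspace{0.4cm}\noindent
A2: For each $x\in\Sh$, \eqref{SDE} has a weak solution with $X(0)=x$, and the law $P_x$ of $(X,D,Y)$ is unique.

\vspace{0.4cm}
If $\sigma$ and the $\gamma_j$ are constant, then A2 follows from A1. Indeed, \citet{TW} and \citet{DW} prove weak existence and uniqueness under the completely-$\mathcal S$ condition for constant data in an orthant and in a simple polyhedron, respectively. One applies their result with the constraints indexed by $J$ deleted, and adds the drift by Girsanov's theorem. A2 also holds in the orthant when $\sigma$ is Lipschitz and the reflection matrix is of the type considered by \citet{HR}, because the Skorokhod maps involved are then Lipschitz.

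We assume A1 and A2 from now on. As usual, A2 implies the Markov property. Put $a=\sigma\sigma^T$ and
\[
\cL=\sum_i\mu_i\frac{\partial}{\partial x_i}+\frac12\sum_{i,k}a_{ik}\frac{\partial^2}{\partial x_i\partial x_k}.
\]
Replacing $\sigma$ by $a^{1/2}$ does not change $P_x$, so we take $\sigma=a^{1/2}$. We extend $\mu$, $\sigma$ and $\gamma_j$ continuously to $\mathbb E$ by projecting coordinatewise onto $\Sh$ or $F_j$. Constants $C$ may change from line to line, and depend only on the model unless we say otherwise.

\vspace{0.4cm}\noindent
\textit{Empirical Data}: Our main object is $\xi_t=(\nu_t,\beta_t,v_t)$, where
\[
\nu_t=\frac1t\int_0^t\delta_{X(s)}\,ds,\qquad \beta_{t,j}=\frac1t\int_0^t\delta_{X(s)}\,dY_j(s),\qquad v_t=\frac{D(t)}t.
\]
It takes values in the convex set $\cX$ of triples $\xi=(\nu,\beta,v)$ in which $\nu$ is a probability on $\Sh$, each $\beta_j$ is a finite measure on $F_j$, and $v\in\R^d$. We call $v$ the velocity of $\xi$. Put $\|\xi\|=\|\nu\|+\sum_j\|\beta_j\|+|v|$, where the norm of a signed measure is the supremum of its integrals against $1$-Lipschitz functions bounded by $1$. This norm metrizes weak convergence on $\cX$, and closed bounded subsets of $\cX$ are compact.

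Let $\cD$ be the algebra of smooth functions $g$ on $\R^d$ for which there is an $M$ such that, for every $i$, $\partial g/\partial x_i=0$ on $\{|x_i|\ge M\}$. These functions and their derivatives extend continuously to $\mathbb E$. Let $\cG$ consist of the functions $G(x)=g(x)+p\cdot x$ with $g\in\cD$ and $p\in\R^d$. Then $\nabla G$ and $\cL G$ are continuous on $\mathbb E$, and we define
\[
\ell_G(\xi)=p\cdot v-\int\Big(\cL G+\frac12|\sigma\nabla G|^2\Big)d\nu-\sum_j\int\gamma_j\cdot\nabla G\,d\beta_j,
\qquad H(\xi)=\sup_{G\in\cG}\ell_G(\xi).
\]
The function $H$ is nonnegative, convex and lower semicontinuous. It is the Donsker-Varadhan functional, with terms added for the boundary and the velocity. By It\^o's formula,
\[
t\,\ell_G(\xi_t)+g(X(t))-g(X(0))=\int_0^t(\sigma\nabla G)(X)\cdot dB-\frac12\int_0^t|\sigma\nabla G|^2(X)\,ds.
\]
Hence, if $\Phi\subset\cG$ is finite and $H_\Phi=\max_{G\in\Phi}\ell_G$, there is a constant $C_\Phi$ with
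\begin{equation}\label{expH}
E_x\exp(tH_\Phi(\xi_t))\le C_\Phi,\qquad x\in\Sh,\ t>0.
\end{equation}
A compact set $\Gamma\subset\cX$ on which $H>c$ is covered by finitely many of the sets $\{\ell_G>c\}$. Therefore
\begin{equation}\label{crude}
\limsup_{t\to\infty}\frac1t\log P_x(\xi_t\in\Gamma)\le-\inf_\Gamma H,\qquad x\in\Sh,\ \Gamma\text{ compact}.
\end{equation}

\vspace{0.2cm}\noindent
\textit{A Test Function for the Boundary}: We claim that for every $\delta>0$ there is a $g\in\cD$ with
\begin{equation}\label{bdry}
|g|\le\delta,\qquad \gamma_j\cdot\nabla g>1\ \text{ on }F_j\text{ for every }j.
\end{equation}
Let $\Delta_k$ be the closed set of points that lie on at least $k$ faces, so that $\Delta_{d+1}$ is empty. We start with $g=0$ and proceed through $k=d,\ldots,1$. Suppose that the gradient inequalities in \eqref{bdry} hold on $\Delta_{k+1}$. The points of $\Delta_k$ at which one of them fails form a compact set $Q$, and each $x\in Q$ lies on exactly $k$ faces. By A1, there is a linear combination $l_x$ of the corresponding functions $s_j$ such that
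\[
\gamma_j\cdot\nabla l_x>0\quad\text{and}\quad\gamma_j\cdot(\nabla g+\nabla l_x)>1
\]
at $x$, for each of these faces. Choose a neighborhood of $x$ in $\mathbb E$ that meets no other face, and on which these inequalities persist, these $s_j$ are bounded, and $|l_x|\le\delta/d$. Take finitely many nonnegative functions $\chi_x\in\cD$, supported in these neighborhoods, whose sum is at most $1$ and equals $1$ on $Q$. Replace $g$ by $g+\sum_x\chi_xl_x\in\cD$.

A point of $\Delta_k$ in the neighborhood of $x$ lies on the same $k$ faces as $x$, so $l_x$ vanishes there. On $\Delta_k$, the new gradient is thus $\nabla g+\sum_x\chi_x\nabla l_x$. The inequalities now hold on all of $\Delta_k$, and $g$ has changed by at most $\delta/d$. This proves \eqref{bdry}.

Let $g_0$ satisfy \eqref{bdry} with $\delta=1$, and put
\[
Z_t=1+\frac1t\Big(\sum_jY_j(t)+\max_{s,s'\le t}|D(s)-D(s')|\Big)\ \ge\ \|\xi_t\|.
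\]
It\^o's formula for $g_0(X)$ and \eqref{SDE} show that, for $t\ge1$, $tZ_t\le Ct+\max_{s\le t}|M(s)|$, where $M$ is a continuous vector martingale whose quadratic variation at time $s$ is at most $Cs$. The Gaussian tail bound for such martingales gives a $\kappa>0$ with
\begin{equation}\label{expZ}
E_x\exp(\kappa tZ_t^2)\le e^{Ct},\qquad x\in\Sh,\ t\ge1.
\end{equation}

\vspace{0.2cm}\noindent
\textit{Approximate Solutions}: We need a version of the invariance principle of \citet{Wil}. A \textit{controlled solution} is a solution of \eqref{SDE} with $dB$ replaced by $dB+u\,dt$, where $u$ is progressively measurable. Suppose that $X^n=X^n(0)+D^n$ is $\mathbb E$-valued and
\[
dD^n=\mu(X^n)\,dt+\sigma(X^n)(dB^n+u^n\,dt)+\sum_j\gamma_j(X^n)\,dY_j^n+de^n,
\]
where $Y_j^n$ is continuous and nondecreasing, $e^n$ is a continuous semimartingale, and $D^n$, $Y^n$, $e^n$ start at $0$. Assume that for each $t$:
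\begin{enumerate}[(i)]
\item $\sup_nE\int_0^t|u^n|^2ds<\infty$;
\item the quadratic variation of $e^n$ on $[0,t]$, and the total variation of its finite variation part, tend to $0$ in $L^1$;
\item $E\dist(X^n(t),\Sh)\to0$, and $E\int_0^t\dist(X^n,F_j)\,dY_j^n\to0$ for every $j$.
\end{enumerate}
Take $g$ as in \eqref{bdry}. By compactness, $\gamma_j\cdot\nabla g\ge\frac12-C_g\dist(\cdot,F_j)$ on $\mathbb E$. It\^o's formula then gives
\[
\frac12\sum_j\big(Y_j^n(t)-Y_j^n(s)\big)\le2\delta+|V^n(t)-V^n(s)|+o(1),\qquad s\le t,
\]
where $dV^n=\cL g(X^n)\,dt+(\sigma\nabla g)(X^n)\cdot(dB^n+u^ndt)$. By (ii) and (iii), the supremum of the $o(1)$ term over a bounded time interval tends to $0$ in $L^1$. By (i), the processes $V^n$ are tight for local uniform convergence, and $V^n(t)$ is bounded in $L^2$. Since $\delta$ is arbitrary, the $Y^n$ are tight and the $Y^n(t)$ are uniformly integrable. The same follows for $D^n$.

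Pass to a subsequence along which $(X^n(0),D^n,Y^n,B^n,\int_0^\cdot u^nds)$ converges in law. The limit of $B^n$ is a Brownian motion in the joint filtration. By lower semicontinuity, the last component converges to a process $\int_0^\cdot u\,ds$ with
\begin{equation}\label{lsc}
E\int_0^t|u|^2ds\le\liminf_nE\int_0^t|u^n|^2ds.
\end{equation}
The integrators are Brownian motions or have bounded expected total variation, so the integrals converge jointly with them \citep[Theorem 2.2]{KP}. By (iii), the limit stays in $\Sh$ and satisfies $\int\dist(X,F_j)\,dY_j=0$. We have shown the following.

\begin{proposition}\label{approx}
Under (i)--(iii), the sequence $(X^n,D^n,Y^n,B^n,\int_0^\cdot u^nds)$ is tight, $Y^n(t)$ and $D^n(t)$ are uniformly integrable, and every limit point is a controlled solution that satisfies \eqref{lsc} along the corresponding subsequence. In particular, taking $u^n=0$ and $e^n=0$, the map $x\mapsto P_x$ is weakly continuous on $\Sh$.
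\end{proposition}

\vspace{0.2cm}\noindent
\textit{Two Interior Estimates}: A uniformly elliptic diffusion with bounded coefficients stays in a tube about a given Lipschitz path, over a bounded time, with a probability that is bounded below in terms of these bounds and the radius alone \citep[Theorem I.8.5]{Bass}. Apply this over consecutive intervals of length between $1$ and $2$, each time aiming at the next point of a given line. We find that if $t\ge1$, $|w|\le R$, and $s_j(x+sw)>\rho>0$ for all $j$ and $0\le s\le t$, then
\begin{equation}\label{tube}
P_x\Big(\max_{s\le t}|D(s)-sw|<\rho,\ Y(t)=0\Big)\ge\exp(-C_{\rho,R}\,t).
\end{equation}
Next, for continuous $\varphi\ge0$, the function $E_x\varphi(X(t))$ is a continuous nonnegative solution of the backward equation for $x\in S_J^o$. The parabolic Harnack inequality of \citet{KS} therefore gives, for each compact $Q\subset S_J^o$,
\begin{equation}\label{harnack}
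P_x(X(1)\in\cdot)\le C_Q\,P_y(X(2)\in\cdot),\qquad x,y\in Q.
\end{equation}

For later use, put $o_i=\min(1,b_i/2)$, $\rho_0=\frac13\min_io_i$, and
\[
V_J=\{x\in\Sh:\,|(x-o)_{J^c}|<\rho_0\},\qquad O_J=\overline{V_J}\cap S_J,
\]
where $J^c=\{1,\ldots,d\}\setminus J$. The set $O_J$ is a compact subset of $S_J^o$.

\section{Construction of the Rate Function}

We first examine a triple $\xi$ with $H(\xi)<\infty$. Replacing $G$ by its scalar multiples in the inequality $\ell_G\le H$ gives
\[
\Big|p\cdot v-\int\cL G\,d\nu-\sum_j\int\gamma_j\cdot\nabla G\,d\beta_j\Big|^2\le2H(\xi)\int|\sigma\nabla G|^2d\nu.
\]
By the Riesz representation theorem, there is a $u\in L^2(\nu;\R^d)$ with $\frac12\int|u|^2d\nu\le H(\xi)$ and
\begin{equation}\label{BAR}
p\cdot v=\int(\cL G+\sigma u\cdot\nabla G)\,d\nu+\sum_j\int\gamma_j\cdot\nabla G\,d\beta_j,\qquad G\in\cG.
\end{equation}
Conversely, completing the square shows that $H(\xi)\le\frac12\int|u|^2d\nu$ for every $u$ satisfying \eqref{BAR}. So $H(\xi)$ is the least cost of an added drift $\sigma u$ under which $(\nu,\beta)$ satisfies the stationarity relation \eqref{BAR}.

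Let $\chi$ be a smooth function on $\R$ with compact support that equals $1$ near $0$. Apply \eqref{BAR} to
\[
G(x)=g(x)\prod_{i\in U\setminus J}\chi(x_i/M)\prod_{i\in J}(1-\chi(x_i/M)),\qquad g\in\cD.
\]
As $M\to\infty$, the factor multiplying $g$ tends boundedly to the indicator of $S_J$, and its derivatives tend uniformly to $0$. It follows that the restrictions of $\nu$ and $\beta$ to $S_J$ satisfy \eqref{BAR}, with the same $u$ and with velocity
\[
v^{(J)}=\int_{S_J}(\mu+\sigma u)\,d\nu+\sum_j\int_{S_J}\gamma_j\,d\beta_j.
\]
These velocities sum to $v$. Testing the restricted relation with $x_i\chi(x_i/M)\in\cD$, $i\notin J$, and letting $M\to\infty$ shows that $v^{(J)}\in\R^J$. Testing it with $g_0$ shows that
\begin{equation}\label{coercive}
\sum_j\beta_j(S_J)+|v^{(J)}|\le C\int_{S_J}(1+|u|)\,d\nu\le C\Big(\nu(S_J)+\sqrt{\nu(S_J)H(\xi)}\Big).
\end{equation}
In particular, $\|\xi\|\le C(1+\sqrt{H(\xi)})$, so $H$ has compact level sets. Finally, test \eqref{BAR} with $s_j^2\chi(s_j/\delta)$ and let $\delta\to0$. The first derivatives tend uniformly to $0$, and what remains is $\int_{F_j}|\sigma\nabla s_j|^2d\nu=0$. Thus
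\begin{equation}\label{nomass}
\nu(F_j)=0\quad\text{for every }j.
\end{equation}

Call $\xi$ a \textit{$J$-regime} if $H(\xi)<\infty$ and $\nu(S_J)=1$. The $J$-regimes form a convex set. By \eqref{coercive}, a $J$-regime has $\beta$ carried by $S_J$ and $v\in\R^J$. If $v'$ is another vector in $\R^J$, then $u+\sigma^{-1}(v'-v)$ satisfies \eqref{BAR} for $(\nu,\beta,v')$, because $(\nabla g)_J=0$ on $S_J$. Hence
\begin{equation}\label{velocity}
\sqrt{H(\nu,\beta,v')}\le\sqrt{H(\nu,\beta,v)}+C|v'-v|.
\end{equation}
There are $J$-regimes with every velocity in $\R^J$. To see this, start $X$ at the center of $O_J$. By \eqref{tube} with $w=0$, $\xi_t$ lies in the compact set $\{\nu(O_J)=1,\ \beta=0,\ |v|\le\rho_0\}$ with probability at least $e^{-Ct}$. By \eqref{crude}, this set contains a $J$-regime, and \eqref{velocity} allows us to change its velocity.

A process started in $S$ can use a $J$-regime only while the coordinates outside $J$ are negligible on the scale $t$. The next definition records this restriction.

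\begin{definition}
A \textit{route} is a finite sequence $(t_k,J_k,v_k)$ with $t_k>0$, $\sum_kt_k=1$ and $J_k\subseteq U$, such that the points $z_0=0$, $z_k=z_{k-1}+t_kv_k$ satisfy
\[
z_{k-1},\,z_k\in\R_+^{J_k}\quad\text{for every }k.
\]
An \textit{itinerary} is a route together with a $J_k$-regime $\xi^k$ of velocity $v_k$ for each leg $k$. Its \textit{output} is $\sum_kt_k\xi^k$, and its \textit{cost} is $\sum_kt_kH(\xi^k)$. For $\xi\in\cX$, set
\begin{equation}\label{rate}
\cI(\xi)=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\sum_kt_kH(\xi^k):\ \Big\|\sum_kt_k\xi^k-\xi\Big\|<\varepsilon\Big\},
\end{equation}
where the infimum is over itineraries.
\end{definition}

The function $\cI$ is lower semicontinuous by construction. Since $H$ is convex and lower semicontinuous, $\cI\ge H$. Therefore $\cI$ has compact level sets.

\section{The Large Deviations Lower Bound}

Fix $J\subseteq U$. Call $(\xi,c)\in\cX\times[0,\infty)$ \textit{attainable} if, for every $\varepsilon>0$ and all sufficiently large $T$,
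\begin{equation}\label{attain}
\inf_{x\in O_J}P_x\big(\|\xi_T-\xi\|<\varepsilon,\ X(T)\in V_J\big)\ge e^{-(c+\varepsilon)T}.
\end{equation}
The set of attainable pairs is closed, is preserved when $c$ increases, and is convex by the Markov property. Our first goal is to show that $(\xi,H(\xi))$ is attainable whenever $\xi$ is a $J$-regime.

\vspace{0.4cm}\noindent
\textit{A Stationary Controlled Solution}: Let $\xi$ be a $J$-regime, and let $u$ satisfy \eqref{BAR} with $\frac12\int|u|^2d\nu=H(\xi)$. Constructing a stationary process from a relation like \eqref{BAR} is a classical idea; see \citet{KSt} and \citet{KR}. Since $u$ is only square integrable, we give a direct argument by smoothing.

Identify $S_J$ with a subset of $\R^{J^c}$. Let $\phi_n$ be the centered normal density on $\R^{J^c}$ with independent coordinates of variance $1/n$, and put $q_n=\nu*\phi_n$. (If $J^c$ is empty, no smoothing is needed.) For a finite scalar, vector or matrix measure $\zeta$, write $[\zeta]_n=(\zeta*\phi_n)/q_n$. Set $a_n=[a\nu]_n$, which is smooth, bounded and uniformly elliptic. Consider the equation, without reflection,
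\[
dD^n=\Big([\mu\nu]_n+[\sigma u\nu]_n+\sum_j[\gamma_j\beta_j]_n\Big)(X^n)\,dt+a_n^{1/2}(X^n)\,dB^n,\qquad X^n=X^n(0)+D^n.
\]
The coordinates of $X^n(0)$ in $J$ are infinite, and the others have density $q_n$.

Let $\cL_n$ be the generator of the finite coordinates, and let $\varphi\in C_c^\infty(\R^{J^c})$. The Schwartz function $\varphi*\phi_n$ is a $C^2$ limit of functions in $\cD$, so \eqref{BAR} applies to it and gives $\int(\cL_n\varphi)q_n\,dx=0$. The coefficients of $\cL_n$ are $q_n$-integrable. The superposition principle \citep[Theorem 2.5]{Tre} states that a weakly continuous probability solution of a forward equation with integrable coefficients is the family of marginals of a solution of the martingale problem. Hence there is a nonexplosive solution with marginal $q_n$ at all times. The coefficients are smooth, so this solution is unique and Markov, and is therefore stationary.

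Put
\[
Y_j^n(t)=\int_0^t[\beta_j]_n(X^n)\,ds,\qquad u^n=\big(a_n^{-1/2}[\sigma u\nu]_n\big)(X^n).
\]
For $w\in\R^d$, the Cauchy-Schwarz inequality gives $(w\cdot[\sigma u\nu]_n)^2\le(w\cdot a_nw)\,[\,|u|^2\nu]_n$. Taking $w=a_n^{-1}[\sigma u\nu]_n$, we obtain $E|u^n(t)|^2\le2H(\xi)$, which is (i). For continuous $F$ on $\mathbb E$ and a finite positive measure $\zeta$,
\[
\int\big|[F\zeta]_n-F\,[\zeta]_n\big|\,q_n\,dx\le\iint|F(x)-F(x+z)|\,\phi_n(z)\,dz\,\zeta(dx)\to0.
\]
Thus $[\mu\nu]_n-\mu$ and $[\gamma_j\beta_j]_n-\gamma_j[\beta_j]_n$ have vanishing $L^1(q_n)$ norms, and the bounded function $a_n^{1/2}-\sigma$ has vanishing $L^2(q_n)$ norm. Together with (i), this gives (ii). Condition (iii) holds because $\nu$ is carried by $\Sh$ and $\beta_j$ by $F_j$.

Proposition \ref{approx} now provides a controlled solution. Denote its law by $\widetilde P$ and its control by $\tilde u$. Under $\widetilde P$, the process $X$ has marginal $\nu$, and is stationary jointly with the increments of $D$, $Y$ and $\int\tilde u\,ds$. We have $ED^n(1)=v$ and $E\int_0^1F(X^n)\,dY^n_j\to\int F\,d\beta_j$. Uniform integrability and \eqref{lsc} therefore give
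\[
\widetilde E\,\xi_1=\xi,\qquad\frac12\widetilde E\int_0^1|\tilde u|^2ds\le H(\xi).
\]
By the ergodic theorem, applied to a countable dense family of test functions,
\[
\Big(\xi_T,\ \frac1{2T}\int_0^T|\tilde u|^2ds\Big)\to(\xi_\infty,c_\infty)\qquad\widetilde P\ \text{a.s.},
\]
where $\widetilde E\xi_\infty=\xi$ and $\widetilde Ec_\infty\le H(\xi)$. Also, $T^{-1}\int_0^T\tilde u\cdot dB\to0$ in $L^2$.

\vspace{0.4cm}\noindent
\textit{Change of Measure}: We show that every point $(\xi',c')$ in the support of the law of $(\xi_\infty,c_\infty)$ is attainable. Fix $\varepsilon>0$. By \eqref{nomass}, there are compact convex sets $Q$ with $O_J\subseteq Q\subset S_J^o$ and $\nu(Q)$ arbitrarily close to $1$. Let
\[
\Omega_T=\{\|\xi_T-\xi'\|<\varepsilon,\ X(T)\in Q\}.
\]
We can choose $Q$ and $\delta>0$ so that, for all large $T$, the following hold together with $\widetilde P$-probability at least $\delta$: $X(0)\in Q$, the path restarted at time $1$ belongs to $\Omega_T$, and
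\[
\frac12\int_0^{T+1}|\tilde u|^2ds<(c'+\varepsilon)T,\qquad\int_0^{T+1}\tilde u\cdot dB<\varepsilon T.
\]
Let $\tau$ be the smaller of $T+1$ and the first time at which $\frac12\int_0^\cdot|\tilde u|^2ds$ reaches $(c'+\varepsilon)T$. Change measure by the density
\[
\exp\Big(-\int_0^\tau\tilde u\cdot dB-\frac12\int_0^\tau|\tilde u|^2ds\Big).
\]
Under the new measure, the process solves \eqref{SDE} up to $\tau$. Continuing it after $\tau$ according to $P_{X(\tau)}$ gives a solution, whose law is $\int\nu(dx)P_x$ by A2. On the event described above, $\tau=T+1$ and the density exceeds $e^{-(c'+2\varepsilon)T}$. Consequently,
\[
\int_Q\nu(dx)\,E_x\big[P_{X(1)}(\Omega_T)\big]\ge\delta e^{-(c'+2\varepsilon)T}.
\]
By \eqref{harnack}, $E_y[P_{X(2)}(\Omega_T)]\ge C_Q^{-1}\delta e^{-(c'+2\varepsilon)T}$ for every $y\in Q$.

By \eqref{expZ}, the contribution $2\xi_2$ of the first two time units has norm above $\varepsilon T$ with probability at most $Ce^{-\kappa\varepsilon^2T^2/2}$, which is negligible. By \eqref{tube}, one further time unit takes the process from $Q$ into $V_J$, with a bounded contribution and with probability bounded below. So for large $T$,
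\[
\inf_{y\in O_J}P_y\big(\|\xi_{T+3}-\xi'\|<3\varepsilon,\ X(T+3)\in V_J\big)\ge e^{-(c'+3\varepsilon)T},
\]
and $(\xi',c')$ is attainable. Averages of independent copies of $(\xi_\infty,c_\infty)$ are then attainable by convexity, and they converge almost surely to $(\xi,\widetilde Ec_\infty)$. This establishes our first goal.

\begin{proposition}\label{local}
If $\xi$ is a $J$-regime, then $(\xi,H(\xi))$ is attainable.
\end{proposition}

\vspace{0.2cm}\noindent
\textit{Following an Itinerary}: Fix $x\in S$ and an itinerary with $n$ legs. Each $s_j(X)$ is a semimartingale with nondegenerate quadratic variation, so $X$ spends zero Lebesgue time on the faces. Hence there is a fixed time at which, with positive probability, $X$ lies in a fixed compact set $Q\subset S^o_\emptyset$ and $|Y|$ is below a fixed bound. We may therefore assume that $X$ starts in $Q$.

Let $0<\delta<1$ and $\varepsilon=\delta/2$. Choose $T$ with $e^{\varepsilon T}\ge2$ so that \eqref{attain} holds for each leg, with $J=J_k$, $\xi=\xi^k$ and $c=H(\xi^k)$. The event in \eqref{attain} is open in path space, so its probability is lower semicontinuous in the starting point by Proposition \ref{approx}. By compactness of $\overline{V_{J_k}}$, there is a finite $M$ such that
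\begin{equation}\label{block}
P_y\big(\|\xi_T-\xi^k\|<\varepsilon,\ X(T)\in V_{J_k}\big)\ge e^{-(H(\xi^k)+2\varepsilon)T}
\end{equation}
whenever $y\in V_{J_k}$ and $y_i\ge M$ for all $i\in J_k$.

For large $t$, require the process to perform the following two steps for $k=1,\ldots,n$.
\begin{enumerate}
\item In time $\delta t$, it moves in a thin tube about a straight line to within $\rho_0$ of the point whose $i$th coordinate is $t(z_{k-1,i}+\delta)$ for $i\in J_k$ and $o_i$ otherwise.
\item It then completes $\lfloor tt_k/T\rfloor$ consecutive blocks of length $T$, in each of which the event in \eqref{block} occurs.
\end{enumerate}
After $l$ such blocks, the displacement is within $\varepsilon lT$ of $lTv_k$. Since the segment from $z_{k-1}$ to $z_k$ is nonnegative, the coordinates in $J_k$ are at least $\delta t/2-\rho_0\ge M$ at the start of every block. So \eqref{block} applies each time.

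At the end of the leg, $X$ is within $C\delta t$ of $tz_k$. The same is true of the next target, because $z_k\in\R_+^{J_{k+1}}$. The straight moves thus have bounded speed, and by convexity they keep a fixed distance from the faces. By \eqref{tube}, each has probability at least $e^{-C\delta t}$, with $C$ independent of $\delta$. Finally, use \eqref{tube} with $w=0$ to hold the process until time $t'=(1+(n+1)\delta)t$.

The resulting event has probability at least $\exp(-t(\sum_kt_kH(\xi^k)+C\delta))$, and on it $\xi_{t'}$ is within $C\delta$ of the output. Here $C$ depends on the itinerary and on $Q$, but not on $\delta$. If $\Gamma$ is open, $\inf_\Gamma\cI$ is the infimum of the costs of itineraries with output in $\Gamma$. Letting $\delta\to0$, we conclude that
\begin{equation}\label{lower}
\liminf_{t\to\infty}\frac1t\log P_x(\xi_t\in\Gamma)\ge-\inf_\Gamma\cI,\qquad x\in S,\ \Gamma\text{ open}.
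\end{equation}

\section{The Large Deviations Upper Bound}

For the upper bound, we must extract an itinerary from a sample path. We cut the path into blocks and replace the data of most blocks by regimes. This is possible only when each coordinate is clearly small or clearly large during the block, so the thresholds and the block length will be chosen to suit the path.

\vspace{0.4cm}\noindent
\textit{Replacing a Block by a Regime}: We claim that for each $\varepsilon\in(0,1)$ there is a $\delta\in(0,\frac12)$ with the following property. For every $M$, there are an $M'\ge M$ and a finite set $\Phi\subset\cG$ containing $0$ such that, whenever $J\subseteq U$ and $\xi=(\nu,\beta,v)\in\cX$ satisfy
\begin{equation}\label{hyp}
\|\xi\|\le\frac1\varepsilon,\quad H_\Phi(\xi)\le\frac1\varepsilon,\quad\nu(x_i\ge M')=1\ \ (i\in J),\quad\sum_{i\in U\setminus J}\nu(x_i>M)\le\delta,
\end{equation}
there is a $J$-regime $\xi'$, of velocity exactly $v_J$, with
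\begin{equation}\label{round}
\|\xi'-\xi\|\le\varepsilon,\qquad H(\xi')\le H_\Phi(\xi)+\varepsilon.
\end{equation}
It is important that $\delta$ does not depend on $M$.

Since $\cX$ is a separable metric space, there are increasing finite sets $\Phi_l$, containing $0$, with $H_{\Phi_l}\uparrow H$. Suppose that the property fails for some $M$. For each $l$, take a counterexample $\xi^l$, of velocity $v^l$, with $\Phi=\Phi_l$ and $M'=M+l$. Along a subsequence, $J$ is constant, $\xi^l\to\xi$, and $H_{\Phi_l}(\xi^l)\to c\le1/\varepsilon$. Then $H(\xi)\le c$. By the portmanteau theorem, $\nu(x_i=\infty)=1$ for $i\in J$, and the last inequality in \eqref{hyp} persists. So $\nu(S_J)\ge1-\delta$.

Restrict $\xi$ to $S_J$ as in Section 3, and divide by $\nu(S_J)$. This gives a $J$-regime $\xi^\circ$ with $H(\xi^\circ)\le c/(1-\delta)$. Applying \eqref{coercive} to the other strata shows that $\|\xi^\circ-\xi\|\le C_\varepsilon\sqrt\delta$. The velocity $v^\circ$ of $\xi^\circ$ belongs to $\R^J$, so
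\[
|v^l_J-v^\circ|\le|v^l-v^\circ|\le C_\varepsilon\sqrt\delta+o(1).
\]
Change the velocity of $\xi^\circ$ to $v^l_J$. If $\delta$ is small in terms of $\varepsilon$ alone, \eqref{velocity} shows that the resulting regime satisfies \eqref{round} for $\xi^l$ when $l$ is large. This contradiction proves the claim.

\vspace{0.4cm}\noindent
\textit{Choice of Scale}: Fix $x\in S$ and $0<c<\infty$. In the rest of this section, $C$ may depend on $c$ but not on $\varepsilon$. Take $\varepsilon$ small, let $\delta$ be as above, and put $K=\lceil d/(\varepsilon\delta)\rceil$. Set $M_1=1$. For $k=1,\ldots,K$, obtain $M_k'$ and $\Phi_k$ from the claim with $M=M_k$, choose an integer $T_k\ge M_k$ with $C_{\Phi_k}\le e^{\varepsilon T_k}$, and put
\[
M_{k+1}=M_k'+3T_k/\varepsilon.
\]
Suppose first that $t$ is a large multiple of $T_1\cdots T_K$. For each $k$, cut $[0,t]$ into $N=t/T_k$ blocks. Let $\xi^{(n)}$ and $Z^{(n)}$ be the quantities $\xi_{T_k}$ and $Z_{T_k}$ computed from the $n$th block. By \eqref{expH}, \eqref{expZ}, the Markov property and Chebyshev's inequality, there is a constant $C_1$, depending only on $c$ and the model, such that
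\begin{equation}\label{typical}
\frac1N\sum_nH_{\Phi_k}(\xi^{(n)})\le c\quad\text{and}\quad\frac1N\sum_n(Z^{(n)})^2\le C_1\qquad\text{for all }k\le K,
\end{equation}
except on an event of probability at most $2Ke^{-(c-\varepsilon)t}$.

Fix a path satisfying \eqref{typical}. The intervals $(M_k,M_{k+1}]$ are disjoint, so there is a $k$ with
\[
\sum_{i\in U}\nu_t(M_k<x_i\le M_{k+1})\le d/K\le\varepsilon\delta.
\]
We use this $k$ and write $T=T_k$. Call the $n$th block \textit{good} if
\[
Z^{(n)}\le\frac1\varepsilon,\qquad H_{\Phi_k}(\xi^{(n)})\le\frac1\varepsilon,\qquad\sum_{i\in U}\nu^{(n)}(M_k<x_i\le M_{k+1})\le\delta.
\]
All three quantities are nonnegative, so the proportion of bad blocks is at most $C_1\varepsilon^2+c\varepsilon+\varepsilon$. Let $\mathcal N$ consist of the bad blocks and their neighbors. By the Cauchy-Schwarz inequality,
\begin{equation}\label{bad}
T\sum_{n\in\mathcal N}Z^{(n)}\le C\sqrt\varepsilon\,t.
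\end{equation}

\vspace{0.2cm}\noindent
\textit{Assembling the Itinerary}: During a good block, each $X_i$ with $i\in U$ is at some time outside $(M_k,M_{k+1}]$, and its oscillation is at most $T/\varepsilon$. Therefore, throughout the block, either
\[
X_i\le M_k+T/\varepsilon\qquad\text{or}\qquad X_i\ge M_k'+2T/\varepsilon.
\]
Let $J_n$ be the set of $i\in U$ of the second kind. The two ranges are disjoint, so adjacent good blocks have the same set $J_n$. Moreover, $\xi^{(n)}$ and $J_n$ satisfy \eqref{hyp}.

Replace each good block $[s,s+T]$ by a leg of duration $T$ that uses the $J_n$-regime in \eqref{round}. By the choice of its velocity, this leg runs exactly from $X(s)_{J_n}$ to $X(s+T)_{J_n}$, and both points belong to $\R_+^{J_n}$. The legs from a run of consecutive good blocks fit together.

It remains to join the start of each run to the end of the preceding run, or to the origin. In a good block, each coordinate in $U\setminus J_n$ is at some time at most $M_k\le T$. Hence $|X-X_{J_n}|\le CTZ^{(n)}$ throughout that block. Across a bad block, $X$ moves by at most $TZ^{(n)}$. By \eqref{bad}, the total length of the gaps is at most $|x|+C\sqrt\varepsilon\,t$. Their endpoints lie in $\R^U_+$. Fill each gap by a leg with $J=U$ and unit speed. By Section 3, we can use regimes for which both $H$ and the norm are at most $C$.

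For large $t$, the total duration of all the legs is within $C\sqrt\varepsilon\,t$ of $t$. By \eqref{round} and \eqref{bad}, the sum of their regimes, weighted by duration, is within $C\sqrt\varepsilon\,t$ of $t\xi_t$. By \eqref{round} and \eqref{typical}, their total cost is at most $(c+C\sqrt\varepsilon)t$. Rescale time and space by the total duration, noting that $\|\xi_t\|\le\sqrt{C_1}$. We obtain an itinerary with
\begin{equation}\label{close}
\text{cost}\le c+C\sqrt\varepsilon,\qquad\|\text{output}-\xi_t\|\le C\sqrt\varepsilon.
\end{equation}
For a general large $t$, apply the argument at the next multiple $\bar t$ of $T_1\cdots T_K$. Only a bounded number of blocks meet $[t,\bar t\,]$, and each has $Z^{(n)}\le\sqrt{C_1N}$. So $\|\xi_{\bar t}-\xi_t\|\to0$ uniformly on \eqref{typical}, and \eqref{close} still holds.

Now let $\Gamma$ be closed, with $c<\inf_\Gamma\cI$. For small $\varepsilon$, no point of $\Gamma$ can take the place of $\xi_t$ in \eqref{close}. Otherwise, along a sequence $\varepsilon\to0$, such points would be bounded by \eqref{coercive}, and would have a limit point in $\Gamma$ at which $\cI\le c$. Thus $P_x(\xi_t\in\Gamma)\le2Ke^{-(c-\varepsilon)t}$ for all large $t$. Letting $\varepsilon\downarrow0$ and $c\uparrow\inf_\Gamma\cI$ gives the upper bound. Together with \eqref{lower}, this proves our main result.

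\begin{theorem}\label{main}
Assume A1 and A2. For every $x\in S$, the triple $\xi_t=(\nu_t,\beta_t,v_t)$ satisfies the LDP in $\cX$ under $P_x$, with the rate function $\cI$ of \eqref{rate}. In particular, this holds for every SRBM in the orthant with nonsingular covariance matrix, completely-$\mathcal S$ reflection matrix, and arbitrary drift.
\end{theorem}

\section{Eigenvalue Formulas for the Additive Functional $A$}

Let $f$ be continuous on $\Sh$ and $r_j$ continuous on $F_j$. No sign restriction is needed. The functional \eqref{A} satisfies $A(t)/t=\alpha(\xi_t)$, where
\[
\alpha(\xi)=\int f\,d\nu+\sum_j\int r_j\,d\beta_j
\]
is continuous on $\cX$. By the contraction principle, $A(t)/t$ satisfies the LDP with rate function $I(y)=\inf\{\cI(\xi):\,\alpha(\xi)=y\}$. By \eqref{expZ}, Varadhan's lemma applies, so $\psi(\theta)$ exists and equals $\sup_y[\theta y-I(y)]$; see Theorems 4.2.1 and 4.3.1 of \citet{DZ}. We now express these functions through boundary problems.

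Fix $J\subseteq U$, $\theta\in\R$ and $p\in\R^J$. For compact $Q\subseteq S_J$, let $\lambda^Q$ be the infimum of the numbers $\lambda$ for which some function $h(x)=e^{p\cdot x}\tilde h(x_{J^c})$, with $\tilde h$ smooth and positive, satisfies
\begin{equation}\label{eigen}
\begin{gathered}
\cL h+(\theta f-\lambda)h\le0\quad\text{on }Q,\\
\gamma_j\cdot\nabla h+\theta r_jh\le0\quad\text{on }Q\cap F_j,\ \text{for every }j.
\end{gathered}
\end{equation}
The factor $e^{p\cdot x}$ is cancelled before these expressions are evaluated on $S_J$. Define
\[
\lambda_J(\theta,p)=\sup_Q\lambda^Q,\qquad L_J(y,v)=\sup_{\theta\in\R,\ p\in\R^J}\big[\theta y+p\cdot v-\lambda_J(\theta,p)\big],\quad v\in\R^J.
\]
Thus $\lambda_J$ is a generalized principal eigenvalue, defined through supersolutions in the manner of \citet{BNV}. For $J=\emptyset$ we write $\lambda_\emptyset(\theta)$. In that case \eqref{eigen}, with equalities, is the problem of \citet{GW}. The key identity is
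\begin{equation}\label{dual}
\lambda_J(\theta,p)=\sup\big\{\theta\alpha(\xi)+p\cdot v-H(\xi):\ \xi\text{ is a $J$-regime}\big\}.
\end{equation}

To prove it, note that on a compact $Q$ we may take $h=e^G$, with $G=g+p\cdot x$ and $g\in\cD$. Then $\cL h/h=\cL G+\frac12|\sigma\nabla G|^2$. For $(\nu,\beta)$ carried by $Q$, put
\[
\Psi(g,p;\nu,\beta)=\int\Big(\cL G+\frac12|\sigma\nabla G|^2+\theta f\Big)d\nu+\sum_j\int(\gamma_j\cdot\nabla G+\theta r_j)\,d\beta_j.
\]
The supremum over $\beta$ is infinite unless the boundary inequalities hold, so $\lambda^Q=\inf_g\sup_{\nu,\beta}\Psi$. The function $\Psi$ is convex in $g$, and is affine and continuous in $(\nu,\beta)$. When $g$ is a large negative multiple of $g_0$, its upper level sets in $(\nu,\beta)$ are compact. Under these conditions, the lopsided minimax theorem \citep[Section 6.2]{AE} allows the infimum and supremum to be exchanged.

For fixed $(\nu,\beta)$, the function $p\mapsto\inf_g\Psi$ is convex on $\R^d$ and never $+\infty$. It is therefore finite everywhere or identically $-\infty$. Its convex conjugate is $v\mapsto H(\xi)-\theta\alpha(\xi)$, by the definition of $H$. In either case, Fenchel duality gives $\inf_g\Psi=\sup_v[\theta\alpha(\xi)+p\cdot v-H(\xi)]$. Hence $\lambda^Q$ equals the supremum in \eqref{dual}, restricted to regimes carried by $Q$.

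It remains to approximate an arbitrary $J$-regime $\xi$ by such regimes. Take $\varepsilon>0$, and choose $T$ with $e^{\varepsilon T}\ge2$ for which \eqref{attain} holds with $c=H(\xi)$. By \eqref{expZ}, there is a compact $Q\subseteq S_J$ such that at least half of the lower bound in \eqref{attain} remains when $X$ is also required to stay in $Q$ until time $T$. Let $\Gamma$ be the compact set of triples carried by $Q$ and within distance $\varepsilon$ of $\xi$. By the Markov property,
\[
P_x(\xi_{nT}\in\Gamma)\ge e^{-(H(\xi)+2\varepsilon)nT},\qquad x\in O_J,\ n\ge1.
\]
Comparison with \eqref{crude} shows that $\Gamma$ contains a regime with $H\le H(\xi)+2\varepsilon$. This completes the proof of \eqref{dual}.

Let $L_J^\circ(y,v)$ be the infimum of $H$ over the $J$-regimes with $\alpha(\xi)=y$ and velocity $v$. This function is convex, nonnegative and not identically infinite. By \eqref{dual}, $L_J$ is its biconjugate, and hence its lower semicontinuous hull. By \eqref{velocity}, only $y$ needs to be varied in forming this hull:
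\[
L_J(y,v)=\lim_{\varepsilon\downarrow0}\ \inf_{|y'-y|<\varepsilon}L_J^\circ(y',v).
\]
Outputs of itineraries of bounded cost are relatively compact. So $I(y)$ is the limit, as $\varepsilon\downarrow0$, of the infimum of the costs of itineraries with $|\alpha(\text{output})-y|<\varepsilon$. Optimizing the regime on each leg, we obtain
\begin{equation}\label{I}
I(y)=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\sum_kt_kL_{J_k}(y_k,v_k):\ (t_k,J_k,v_k)\text{ is a route},\ \Big|\sum_kt_ky_k-y\Big|<\varepsilon\Big\}.
\end{equation}

Similarly, $\psi(\theta)$ is the supremum over routes of $\sum_kt_k\varphi_{J_k}(v_k)$, where $\varphi_J(v)=\sup_y[\theta y-L^\circ_J(y,v)]$. The function $\varphi_J$ is concave. It is finite on $\R^J$, by \eqref{coercive} and the existence of regimes with every velocity. Since $\lambda_J(\theta,p)=\sup_v[p\cdot v+\varphi_J(v)]$, Fenchel duality yields
\begin{equation}\label{psi}
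\psi(\theta)=\sup_{\text{routes}}\ \sum_kt_k\inf_{p\in\R^{J_k}}\big[\lambda_{J_k}(\theta,p)-p\cdot v_k\big].
\end{equation}

Finally, suppose that $U$ has at most one element. In any itinerary, merge the legs with $J=\emptyset$ into a first leg, and the remaining legs into a second leg, whose velocity is then nonnegative. The output is unchanged, and the cost does not increase because $H$ is convex. Itineraries of this form can be averaged leg by leg. So $\cI$ and $I$ are convex, and therefore $I=\psi^*$. When $U$ has one element, $\psi(\theta)$ is the larger of $\varphi_\emptyset(0)$ and $\sup_{v\ge0}\varphi_U(v)$, and Lagrange duality identifies the latter with $\inf_{p\ge0}\lambda_U(\theta,p)$. The conclusions of this section are as follows.

\begin{theorem}\label{scalar}
Assume A1 and A2, and let $f$ be continuous on $\Sh$ and each $r_j$ continuous on $F_j$. For every $x\in S$, $A(t)/t$ satisfies the LDP under $P_x$ with the rate function \eqref{I}. For every $\theta\in\R$,
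\[
\frac1t\log E_x\exp(\theta A(t))\to\psi(\theta)
\]
as $t\to\infty$, where $\psi$ is given by \eqref{psi}. If $S$ is bounded, then $\psi(\theta)=\lambda_\emptyset(\theta)$. If exactly one coordinate is unbounded, then
\[
\psi(\theta)=\max\Big(\lambda_\emptyset(\theta),\ \inf_{p\ge0}\lambda_U(\theta,p)\Big).
\]
In both of these cases, $I$ is convex and $I(y)=\sup_\theta[\theta y-\psi(\theta)]$.
\end{theorem}

\section{Large Deviations: Reflecting Brownian Motion in the Quadrant}

Two examples show that the convexity statement in Theorem \ref{scalar} does not extend to two infinite buffers, and that continuity at infinity cannot be dropped. Both use the SRBM in $[0,\infty)^2$ with normal reflection, $X(0)=0$, and
\[
\mu=\begin{pmatrix}-2\\-1\end{pmatrix},\qquad a=\begin{pmatrix}3&-3\\-3&4\end{pmatrix}.
\]
This process is positive recurrent \citep{HW}. If $W(t)=-\mu t-\sigma B(t)$, then $Y_i(t)=\max_{s\le t}W_i(s)$ and $X=Y-W$.

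\begin{example}\label{ex1}
\textit{A Non-convex Rate Function:} Let $A=Y_1+Y_2$ be the total idleness. Then $A(t)$ is the maximum of $W_1(t\tau_1)+W_2(t\tau_2)$ over $(\tau_1,\tau_2)\in[0,1]^2$. Each of these variables is normal, with mean $tm$ and variance $tw$, where
\[
(m,w)=\min(\tau_1,\tau_2)\,(3,1)+(\tau_1-\tau_2)^+\,(2,3)+(\tau_2-\tau_1)^+\,(1,4).
\]
The event $\{A(t)\ge ty\}$ is thus a union of half-spaces of Brownian paths. By Schilder's theorem and the contraction principle, $I(y)=\min(y-m)^2/(2w)$ for $y>3$. The minimum is attained with $\max(\tau_1,\tau_2)=1$, so
\[
I(y)=\min_{0\le s\le1}\ \min\Big(\frac{(y-3+s)^2}{2(1+2s)},\ \frac{(y-3+2s)^2}{2(1+3s)}\Big).
\]
The derivatives of the two ratios in $s$ have the signs of $4+s-y$ and $13+6s-3y$. For $y\ge7$, both are negative, and
\[
I(y)=\min\Big(\frac{(y-2)^2}6,\ \frac{(y-1)^2}8\Big).
\]
Hence $I(8)=6$ and $I(9)=8$, while $I(17/2)=225/32>7$. So $I$ is not convex. Since $\psi^*$ is convex and $\psi^*\le I$, we have $\psi^*(17/2)\le7$. The true decay rate of $P(A(t)\ge17t/2)$ is $225/32$.

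The first branch of $I$ corresponds to paths on which $X_2$ grows linearly while $X_1$ stays near zero. On the second branch the roles are reversed. The Legendre transform allows time to be shared freely between these two behaviors. A route cannot do this, because it must drain one buffer before it can keep that buffer near zero.
\end{example}

\begin{example}\label{ex2}
\textit{A Bounded Smooth Integrand with No LDP:} Let $c_n=2^{5^n}$, $n\ge1$. Choose a smooth function $f$ of $x_1$ alone, with $0\le f\le1$, that equals $1$ on $[c_n,c_n^4]$ for odd $n$ and $0$ on $[c_n,c_n^4]$ for even $n$. Put
\[
A(t)=\int_0^tf(X_1(s))\,ds+Y_2(t),
\]
and consider the times $t=c_n^2$, so that $f$ is constant on $[\sqrt t,t^2]$.

Let $P'$ be obtained from $P$ by the exponential martingale $\exp(2W_2(s)-10s)$. Under $P'$, $-W_1$ is a Brownian motion with drift $4$ and variance $3$, and $X_1\ge-W_1$ is its reflection at zero. Since $2<4^2/(2\cdot3)$, the total time $\tau$ that $-W_1$ spends below $\sqrt t$ satisfies $E'e^{2\tau}\le e^{C\sqrt t}$. Also, $P'(\max_{s\le t}X_1(s)>t^2)\le e^{-t^3/C}$ for large $t$. For odd $n$, the bound $Y_2(t)\ge W_2(t)$ and Jensen's inequality therefore give
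\[
Ee^{2A(t)}\ge e^{10t}\,E'\exp\Big(2\int_0^tf(X_1)\,ds\Big)\ge e^{12t-o(t)}.
\]
For even $n$, bound $e^{2Y_2(t)}$ by the sum over integers $k<t$ of $\exp(2\max_{k\le s\le k+1}W_2(s))$. In the $k$th term, bound $f$ by $1$ after time $k$. By independence of increments,
\[
Ee^{2A(t)}\le C\sum_{k=0}^{t-1}e^{10k+2(t-k)}\,E'\exp\Big(2\int_0^kf(X_1)\,ds\Big)\le e^{10t+o(t)}.
\]
Thus $t^{-1}\log Ee^{2A(t)}$ does not converge. By \eqref{expZ} and Varadhan's lemma, an LDP would force it to converge. So $A(t)/t$ satisfies no LDP.
\end{example}

\end{document}
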